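# When, and by How Much, Does the Replication Rate Fall Short of Intended Power?

Claude

*Autonomous unpublished manuscript*

*Replications are usually sized to detect the original estimate with a stated power. Vu (2022) proved that, with normal estimates, the expected replication rate is below this target whenever the target is at least 0.8314. I show that the exact threshold is* $\Phi\big((\sqrt{1.96^2+8}-1.96)/2\big)\approx 0.7705$. *This covers the conventional target of 80%, and below it the conclusion is false. The threshold is unchanged under arbitrary symmetric errors, symmetric effect heterogeneity, and p-hacking that inflates estimates. For normal estimates I also bound the size of the shortfall. The bound is sharp and depends only on the share of original findings that are highly significant.*

Large replication projects routinely miss their own targets. Mean intended power was 92% in both Camerer et al. (2016) and Open Science Collaboration (2015), yet the replication rates were 61% and 36%. Both projects used the common power rule, which chooses the replication sample size as if the original estimate were the true effect.

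Vu (2022, Proposition 3) showed that this rule produces a shortfall by itself. His model has normal estimates, exact replications, no manipulation, and a publication probability that weakly increases with the absolute $t$-ratio among significant results. In that model the expected replication rate is below intended power if intended power is at least 0.8314. (A later version appeared as Vu (2024). Statement numbers here refer to the arXiv version.) The result leaves three questions open. Does it hold at the conventional target of 80%? Does it survive departures from the ideal model? And how large must the shortfall be?

This article answers all three. First, a shortfall is guaranteed if and only if intended power is at least $\gamma^*\approx0.7705$. Below $\gamma^*$, a literature of precise, honest, normal studies replicates more often than intended.

Second, the same threshold holds in a much larger model. Estimation errors may have any symmetric distribution, the true effect may shift symmetrically between the original study and its replication, and researchers may inflate their estimates in any way. I find the supremum of the replication rate in this model at every level of intended power.

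Third, with normal estimates and intended power between $\gamma^*$ and 0.999, I derive the smallest possible shortfall given the share of significant findings that also pass a stricter cutoff. The distribution of true effects is unrestricted, and the selection rule need only be monotone. At the share observed in experimental economics, a numerical evaluation puts the ceiling on the expected replication rate at about 73%, against a target of 92%.

This article belongs to a literature on power calculations based on estimated effects. Simonsohn (2013) and Anderson and Maxwell (2017) document the loss of power, and Liu and Yamamoto (2026) study the sampling behavior of plug-in calculations. Almudevar and Almudevar (2026) plot a close relative of the function $\rho(t,a)$ whose shape is established below. Van Zwet and Goodman (2022) and Vu and Faridani (2026) predict replication at a given $p$-value by estimating the distribution of true effects. The bounds here hold for every such distribution. The idea of learning about power from significant $p$-values comes from $p$-curve analysis (Simonsohn, Nelson and Simmons, 2014), and Hung and Fithian (2020) use such $p$-values to bound the share of false directional claims. The closest work is Vu (2022). I take from it the model, which extends Andrews and Kasy (2019), and the device of reflecting estimates about the true effect. Vu uses reflection to compare tail probabilities and then applies Jensen's inequality on an interval. I instead prove an exact inequality for each reflected pair.

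## I. Simple Example

Suppose the true effect is 1 and the original estimate is 0.8 or 1.2 with equal probability. Both values are significant and both are published. The estimate is unbiased, so regression to the mean plays no role. Table 1 shows what happens under the common power rule.

**Table 1. Replication Probabilities in the Example**

| Intended power | Estimate 0.8 | Estimate 1.2 | Average |
|---|---|---|---|
| 0.50 | 0.688 | 0.372 | 0.530 |
| 0.70 | 0.874 | 0.544 | 0.709 |
| 0.80 | 0.938 | 0.646 | 0.792 |
| 0.92 | 0.988 | 0.801 | 0.894 |

Two forces are at work. The expected replication $t$-ratio is proportional to the reciprocal of the original estimate. The reciprocal is convex, so noise raises this $t$-ratio on average. But power above one half is concave in the $t$-ratio, so dispersion lowers average power. The first force dominates in the top two rows and the second in the bottom two.

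For small errors, the forces balance at intended power $\gamma^*$. The key step in the general case is that, from $\gamma^*$ upward, the second force dominates for errors of every size.

## II. General Case

### *A. Model*

Let $c=1.96$, and let $\Phi$ and $\phi$ be the standard normal distribution function and density. For intended power $\gamma\in(\Phi(-c),1)$, write

$$z=\Phi^{-1}(\gamma),\qquad h=c+z>0.$$

Studies are generated in four stages.

1. **Research question.** A true effect $\Theta\ge0$ and a reported standard error $\Sigma>0$ are drawn from an arbitrary joint distribution. The sign of $\Theta$ is a normalization.

2. **Estimation and reporting.** The honest estimate is $X_0=\Theta+\varepsilon$. Given $(\Theta,\Sigma)$, the error $\varepsilon$ is symmetric about zero and has no atom at zero. Its standard deviation need not equal $\Sigma$, or even exist. The reported estimate $X$ is any random variable with $|X|\ge|X_0|$.

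3. **Selection.** Let $S=1$ if the study is significant, published and chosen for replication. Given all earlier variables, $S=1$ has probability $w(|X|/\Sigma;\Theta,\Sigma)$. The function $w$ is weakly increasing in its first argument and is zero when that argument is below $c$. Assume $\mathbb P(S=1)>0$.

4. **Replication.** The common power rule sets the replication standard error to $\sigma_r=|X|/h$. The replication estimate is $X_r=\Theta+\eta+\sigma_rZ$. The shift $\eta$ is symmetric about zero given all earlier variables, and $Z$ is standard normal and independent of everything else.

Stage 2 covers pushing an estimate outward across the significance threshold. It also covers reporting the largest in magnitude of any number of dependent estimates, one of which is $X_0$. It does not cover manipulation of the standard error. The usual random-effects model is included by placing the original study's deviation in $\varepsilon$ and the replication's deviation in $\eta$.

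The *normal model* is the special case with $\varepsilon\mid\Theta,\Sigma\sim N(0,\Sigma^2)$, $X=X_0$ and $\eta=0$. It contains the model of Vu (2022, Proposition 3). Selection is *flat* if $w(y;\theta,\sigma)=\mathbf 1\{y\ge c\}$.

**Definition 1** (Expected replication rate). *The expected replication rate is*

$$\mathcal R=\mathbb P\big(\operatorname{sign}(X)\,X_r\ge c\,\sigma_r\ \big|\ S=1\big).$$

### *B. The Exact Threshold*

Suppose $\eta=0$ and the reported estimate is $v\neq0$ times a positive true effect. The replication then succeeds with probability

$$g(v)=\Phi(h/v-c).$$

On $(0,\infty)$, $g$ decreases strictly from 1 to $\Phi(-c)$, and $g(1)=\gamma$. On $(-\infty,0)$, $g<\Phi(-c)$.

**Definition 2** (Paired replication probability). *For a relative error $u\ge0$ with $u\ne1$, let*

$$m(u)=\tfrac12\big[g(1+u)+g(1-u)\big].$$

The last column of Table 1 is $m(0.2)$. Define

$$\gamma^*=\Phi\left(\frac{\sqrt{c^2+8}-c}{2}\right)=0.7705\ldots$$

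Then $\gamma\ge\gamma^*$ if and only if $hz\ge2$.

**Proposition 1** (A shortfall is guaranteed exactly when intended power is at least $\gamma^*$).

*(i) If $\gamma\ge\gamma^*$, then $\mathcal R<\gamma$ in every instance of the model.*

*(ii) If $\gamma<\gamma^*$, there is a finite $t_0$ such that $\mathcal R>\gamma$ in every normal model with flat selection and $\Theta/\Sigma\ge t_0$ almost surely.*

*(iii) For every $\gamma$, the supremum of $\mathcal R$ over all instances of the model is*

$$C(\gamma)=\max\Big\{\tfrac34,\ \sup_{0\le u<1}m(u)\Big\}.$$

*This equals $\gamma$ when $\gamma\ge\gamma^*$, and lies strictly between $\gamma$ and $\gamma^*$ otherwise.*

Proofs are in Appendix B. Part (i) holds in the full model, while the counterexamples in part (ii) are ordinary normal literatures. The threshold is therefore exact both in Vu's model and in the larger one.

The two shape restrictions cannot simply be dropped. Suppose that only normal estimates with $|X|/\Sigma\in[c,c+1]$ are selected. Then $\mathcal R\to1$ as $\Theta/\Sigma\to\infty$. Nor can symmetry be weakened to unbiasedness. Let an always-significant estimate equal $\delta\Theta$ with probability $1-\delta$, and otherwise take the value that makes it unbiased. Then $\mathcal R\to1$ as $\delta\to0$.

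### *C. The Size of the Shortfall*

The rest of this section concerns the normal model. Write $T=\Theta/\Sigma$ for the signal-to-noise ratio of an original study.

**Definition 3** (Replication curve). *For $t\ge0$, $a\ge c$ and $Y\sim N(t,1)$, let*

$$\rho(t,a)=\mathbb E\big[\Phi(ht/Y-c)\ \big|\ |Y|\ge a\big],\qquad \rho(t)=\rho(t,c).$$

Thus $\rho(t)$ is the expected replication rate of studies with $T=t$ under flat selection. The proof of Proposition 1 shows that, as $t\to\infty$,

$$\rho(t)=\gamma-\frac{h\,\phi(z)\,(hz-2)}{2t^2}+O(t^{-4}).\tag{1}$$

The next result describes the whole curve.

**Proposition 2** (Shape of the replication curve). *Consider the normal model with $\gamma\le0.999$.*

*(i) $\mathcal R\le\mathbb E[\rho(T)\mid S=1]$, with equality under flat selection.*

*(ii) If $\gamma\ge\gamma^*$, then $\rho$ increases strictly from $\rho(0)=\Phi(-c)$ to its limit $\gamma$.*

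*(iii) If $\gamma<\gamma^*$, there is a $t^*\in(c,\infty)$ such that $\rho(t)<\gamma$ for $t<t^*$ and $\rho(t)>\gamma$ for $t>t^*$.*

By part (i), favoring highly significant results can raise the replication rate only by changing which true effects are selected. This is the channel in Vu (2022, Appendix C). Parts (i) and (ii) together give $\mathcal R\le\rho(\bar t)$ when $\gamma\geq\gamma^*$ and $T\le\bar t$, and this bound is attained.

Since $T$ is unobserved, it is more useful to have a bound in terms of published results. Fix a stricter critical value $d>c$. For example, $d=2.807$ corresponds to the cutoff $p=0.005$ of Benjamin et al. (2018). Let

$$Q=\mathbb P\big(|X|/\Sigma\ge d\ \big|\ S=1\big),\qquad q(t)=\frac{\Phi(t-d)+\Phi(-t-d)}{\Phi(t-c)+\Phi(-t-c)}.$$

Here $Q$ is the share of selected findings that are highly significant, and $q(t)$ is its value under flat selection when $T=t$.

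**Definition 4** (Replication ceiling). *Let $B$ be the smallest concave function on $[q(0),1]$ such that $B(1)\ge\gamma$ and $B(q(t))\ge\rho(t)$ for all $t\ge0$.*

**Proposition 3** (A sharp ceiling from original $p$-values). *Let $\gamma^*\le\gamma\le0.999$. In every normal model, $Q\ge q(0)$ and*

$$\mathcal R\ \le\ B(Q)\ \le\ \gamma-\kappa\,(1-Q),\qquad\text{where}\quad \kappa=\min_{t\ge0}\frac{\gamma-\rho(t)}{1-q(t)}>0.\tag{2}$$

*For each $Q\in[q(0),1)$, $B(Q)$ is the supremum of $\mathcal R$ over normal models with that share. The constant $\kappa$ cannot be increased.*

The shortfall is thus at least proportional to the share of findings that are only moderately significant. The bound needs no parametric family, no independence between effects and standard errors, and no estimate of the selection rule. Because $B$ is weakly increasing, an upper confidence limit for $Q$ gives one for $\mathcal R$.

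## III. Numerical Illustration

Table 2 evaluates the curves at intended power 0.92 and $d=2.807$. The figures in this section come from numerical integration and are accurate to about 0.01. No proof depends on them.

**Table 2. The Replication Curve at 92% Intended Power**

| $t$ | 0 | 1 | 1.5 | 2 | 2.5 | 3 | 4 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Original power | 0.05 | 0.17 | 0.32 | 0.52 | 0.71 | 0.85 | 0.98 | 1 |
| $q(t)$ | 0.10 | 0.21 | 0.30 | 0.41 | 0.54 | 0.68 | 0.90 | 1 |
| $\rho(t)$ | 0.025 | 0.29 | 0.52 | 0.70 | 0.80 | 0.85 | 0.88 | 0.92 |

Numerically, $\kappa\approx0.22$. For shares between about 0.35 and 0.65, the ceiling $B$ coincides with the curve $(q(t),\rho(t))$ and lies below the linear bound.

Of the 18 original studies in Camerer et al. (2016), 16 were significant at the 5% level (Vu, 2022) and 7 had $p\le0.005$ (Vu and Faridani, 2026, Figure 2). At $Q=7/16$ the ceiling is about 0.73. At this share, about 19 of the 31 percentage points between intended power and the observed rate are implied by the normal model, whatever the distribution of true effects. The parametric model of Vu (2022) predicts 0.60, which is consistent with the ceiling. This calculation is only illustrative. It treats a share from a small sample as the population value, and it sets intended power in every replication to the reported mean.

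## IV. Conclusion

Under the common power rule, a shortfall is guaranteed if and only if intended power is at least $\gamma^*\approx0.7705$. This includes the customary targets of 80%, 90% and 95%, and it does not depend on normal errors, exact replications or honest reporting of magnitudes. With normal estimates, the original $p$-values also give a sharp ceiling on the expected replication rate. A project can compute this ceiling before collecting data and report it alongside intended power.

## Appendix

## A. Properties of the Paired Replication Probability

**Lemma 1** (Shape of $m$).

1. *If $hz\ge2$, then $m$ is strictly decreasing on $[0,1)\cup(1,\infty)$.*
2. *If $hz<2$, there is a $u_\gamma\in(0,1)$ such that $m$ is strictly increasing on $[0,u_\gamma]$ and strictly decreasing on $[u_\gamma,1)$.*
3. *In both cases, $m(u)<\gamma$ for $u>1$. Moreover, with $K=\frac12h\phi(z)(hz-2)$, there is a constant $K'$ such that $|m(u)-\gamma+Ku^2|\le K'u^4$ for all $u$.*

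*Proof of 1 and 2.* We have $g'(v)=-hv^{-2}\phi(h/v-c)<0$, so

$$2m'(u)=|g'(1-u)|-|g'(1+u)|.$$

Hence $m'(u)$ has the sign of

$$L(u)=\log\frac{|g'(1-u)|}{|g'(1+u)|}=2\log\frac{1+u}{|1-u|}-\frac{2hu}{1-u^2}\left(\frac{h}{1-u^2}-c\right).$$

For $0<u<1$, let

$$k(u)=\frac{1-u^2}{2u}\log\frac{1+u}{1-u}=1-\sum_{j\ge1}\frac{2u^{2j}}{4j^2-1}.$$

The series shows that $k$ decreases strictly from 1. Using $h-c=z$, we obtain

$$L(u)=\frac{2u}{1-u^2}\left[2k(u)-hz-\frac{h^2u^2}{1-u^2}\right],\qquad 0<u<1.$$

The bracket decreases strictly from $2-hz$ to $-\infty$. If $hz<2$, it changes sign once, which proves part 2. If $hz\ge2$, it is negative throughout, which proves part 1 on $[0,1)$.

For $u>1$,

$$L(u)=\frac{2u}{u^2-1}\left[2k(1/u)-hc-\frac{h^2}{u^2-1}\right].$$

If $hz\ge2$, then $z>0$ and $hc>c^2>2$, so this is negative. Finally, $m$ jumps down at $u=1$, where $g(1-u)$ jumps from 1 to 0. This completes part 1. ∎

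*Proof of 3.* For $u>1$, we have $g(1+u)<\gamma$ and $g(1-u)<\Phi(-c)<\gamma$. For the second claim, $g$ is smooth near 1 with

$$g''(1)=h\phi(z)(2-hz)=-2K.$$

Odd terms cancel in the Taylor expansion of $m$, which gives the bound for $u\le1/2$. For $u>1/2$ it holds with a larger constant because $m$ is bounded. ∎

*Remark.* The second derivative in the proof of Lemma 2.3 of Vu (2022) has the constant 1 where the formula for $g''$ has 2. That lemma therefore reports concavity near the true effect for intended power above 0.6628, whereas the correct cutoff is $\gamma^*$. Nothing here relies on that lemma, and Vu's Proposition 3 follows from Proposition 1(i).

## B. Proofs of Propositions

I use Chebyshev's association inequality. If $f_1$ and $f_2$ are bounded monotone functions of a real random variable $W$, their covariance is nonnegative when they move in the same direction and nonpositive when they move in opposite directions. It is nonzero if both are strictly monotone and $W$ is not constant. This follows by expanding $\mathbb E[(f_1(W)-f_1(W'))(f_2(W)-f_2(W'))]$ for an independent copy $W'$.

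**Proof of Proposition 1.**

*Step 1: Heterogeneity.* For real $a$, the function $y\mapsto\frac12[\Phi(a+y)+\Phi(a-y)]$ is monotone on $[0,\infty)$, because $\phi(a+y)-\phi(a-y)$ does not change sign there. It runs from $\Phi(a)$ to $\frac12$. So for any $W$ symmetric about zero,

$$\mathbb E\,\Phi(a+W)\le\max\{\Phi(a),\tfrac12\}.$$

Condition on the variables of stages 1–3, with $\Theta=\theta$, $X=x$ and $S=1$. The replication succeeds with probability

$$\mathbb E\,\Phi\left(\frac{h\theta}{x}-c+\frac{h\eta}{x}\right)\le\max\left\{\Phi\left(\frac{h\theta}{|x|}-c\right),\frac12\right\}.$$

If $\theta=0$, the right side is $\frac12$. If $\theta>0$, it is $G(|x|/\theta)$, where $G(v)=\max\{g(v),\frac12\}$ for $v>0$ and $G(0)=1$. The function $G$ is weakly decreasing.

*Step 2: Selection and manipulation.* Condition on $(\Theta,\Sigma)=(\theta,\sigma)$, with $\theta>0$ and positive probability of selection. As functions of $|X|$, the weight $w$ increases and $G(|X|/\theta)$ decreases. The success probability given selection is therefore at most

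$$\frac{\mathbb E[w\,G(|X|/\theta)]}{\mathbb E[w]}\le\mathbb E\,G(|X|/\theta)\le\mathbb E\,G(|X_0|/\theta)=\mathbb E\,\bar m(|\varepsilon|/\theta),\tag{3}$$

where $\bar m(u)=\frac12[G(1+u)+G(|1-u|)]$. The first inequality is Chebyshev's, the second uses $|X|\ge|X_0|$, and the equality uses the symmetry of $\varepsilon$.

*Step 3: Bounding each pair.* Let $0<u<1$. If $g(1+u)\ge\frac12$, then $\bar m(u)=m(u)$. Otherwise $\bar m(u)\le\frac12(\frac12+1)=\frac34$. For $u\ge1$ we have $\bar m(u)\le\frac12[G(2)+1]$, while the left limit of $m$ at 1 is $m(1^-)=\frac12[g(2)+1]$. Hence

$$\bar m(u)\le\begin{cases}\max\{\frac34,m(u)\},&0<u<1,\\[2pt] \max\{\frac34,m(1^-)\},&u\ge1.\end{cases}\tag{4}$$

Averaging (3) over selected studies, and using the bound $\frac12$ when $\theta=0$, gives $\mathcal R\le C(\gamma)$.

If $\gamma\ge\gamma^*$, then $\gamma>\frac34$, so (4) and Lemma 1.1 give $\bar m(u)<m(0)=\gamma$ for every $u>0$. Since $\varepsilon\ne0$ almost surely, each conditional success probability is strictly below $\gamma$. This proves (i).

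*Step 4: Failure below the threshold.* Let $Y=t+Z$ with $Z$ standard normal. Since $0\le g\le1$ and $\mathbb P(|Y|<c)=O(t^{-4})$,

$$\rho(t)=\mathbb E\,g(1+Z/t)+O(t^{-4})=\mathbb E\,m(|Z|/t)+O(t^{-4})=\gamma-Kt^{-2}+O(t^{-4}),$$

where the last equality is Lemma 1.3. This is (1). If $\gamma<\gamma^*$, then $K<0$, so $\rho(t)>\gamma$ for all $t\ge t_0$, for some finite $t_0$. Under flat selection, $\mathcal R=\mathbb E[\rho(T)\mid S=1]$. This proves (ii).

*Step 5: The supremum.* Fix $u\in(0,1)$. Take $\Theta=1$, $\Sigma=(1-u)/c$, flat selection, and $X=X_0=1\pm u$ with equal probabilities. Every study is selected. With $\eta=0$ we get $\mathcal R=m(u)$.

Alternatively, let $\eta=0$ when $X=1-u$, and let $\eta=\pm n$ with equal probabilities when $X=1+u$. As $n\to\infty$, $\mathcal R\to\frac12g(1-u)+\frac14$. This tends to $\frac34$ as $u\to1$. The supremum is therefore $C(\gamma)$.

Lemma 1.1 gives $C(\gamma)=\gamma$ for $\gamma\ge\gamma^*$. For $\gamma<\gamma^*$, Lemma 1.2 gives $\sup_{u<1}m(u)=m(u_\gamma)>\gamma$. At a fixed $u<1$, $m(u)$ is strictly increasing in $h$, and it is at most $\gamma^*$ when intended power equals $\gamma^*$. So $m(u_\gamma)<\gamma^*$. Since also $\frac34<\gamma^*$, this proves (iii). ∎

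**Proof of Proposition 2.** The proof uses two lemmas. The first varies the selection cutoff at a fixed signal-to-noise ratio. It is the only place where $\gamma\le0.999$ is needed.

**Lemma 2** (Raising the cutoff). *If $\gamma\le0.999$ and $t>0$, then $\rho(t,a)$ is strictly decreasing in $a\ge c$.*

*Proof.* Let $\psi(y)=\mathbb E[\Phi(ht/Y-c)\mid|Y|=y]$. The derivative of $\rho(t,a)$ in $a$ equals $\rho(t,a)-\psi(a)$ times the hazard rate of $|Y|$ at $a$. It therefore suffices to show that $\psi(a)>\rho(t,a)$.

For $y\ge c$, put $r=ht/y$ and $s=ty$. Since $\gamma\le0.999$ implies $h<5.051$,

$$s=ry^2/h\ge rc^2/h\ge0.76\,r.$$

Given $|Y|=y$, the probability that $Y>0$ is $1/(1+e^{-2s})$. Hence

$$\psi(y)=D_+(r)+\tanh(s)\,D_-(r),\qquad D_\pm(r)=\tfrac12\big[\Phi(r-c)\pm\Phi(-r-c)\big].$$

Differentiating gives

$$y\,\psi'(y)=-rD_+'(r)-r\tanh(s)\,D_-'(r)+\frac{s\,D_-(r)}{\cosh^2s}.$$

Since $D_+'(r)=\frac12[\phi(r-c)-\phi(r+c)]>0$, we have $\psi'(y)<0$ whenever

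$$rD_-'(r)\,\frac{\sinh2s}{2s}\ge D_-(r).\tag{5}$$

*Case 1: $r\le1.9$.* The function $D_-'(r)=\phi(c)e^{-r^2/2}\cosh(cr)$ has logarithmic derivative $c\tanh(cr)-r$. This derivative is concave, zero at 0, and positive at 1.9. So $D_-'$ is increasing on $[0,1.9]$. As $D_-(0)=0$, it follows that $D_-(r)\le rD_-'(r)$, which gives (5).

*Case 2: $1.9\le r\le5.26$.* We have $D_-(r)<\frac12$ and $D_-'(r)>\frac12\phi(r-c)$, and $\sinh(x)/x$ is increasing for $x>0$. So (5) follows from

$$\phi(r-c)\sinh(1.52\,r)\ge1.52.$$

The left side is log-concave in $r$, so it is enough to check the endpoints. At $r=1.9$ it exceeds $0.39\times8.9>3$. At $r=5.26$ it exceeds $0.0017\times1480>2.5$.

*Case 3: $r>5.26$.* Now $s>3.99$, and

$$\psi(y)\ge\frac{\Phi(3.3)}{1+e^{-7.98}}>(1-0.00049)(1-0.00035)>0.999.$$

If $ht/a\le5.26$, Cases 1 and 2 show that $\psi$ is strictly decreasing on $[a,\infty)$, so $\psi(a)>\rho(t,a)$. Otherwise, Case 3 and Proposition 1(iii) give $\psi(a)>0.999\ge C(\gamma)\ge\rho(t,a)$. ∎

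The second lemma raises the signal-to-noise ratio while keeping the cutoff at a fixed multiple of the true effect.

**Lemma 3** (Reducing the noise). *Let $0<t<t'$ and $b=c/t$.*

1. *If $hz\ge2$, then $\rho(t',bt')>\rho(t)$.*
2. *If $hz<2$ and $\rho(t)\ge\gamma$, then $\rho(t',bt')>\gamma$.*

*Proof.* For $\tau\in\{t,t'\}$ and $V\sim N(1,\tau^{-2})$,

$$\rho(\tau,b\tau)=\mathbb E\big[g(V)\ \big|\ |V|\ge b\big].$$

Let $U=|V-1|$. Given $|V|\ge b$, its density is proportional to

$$\big(\mathbf 1\{1+u\ge b\}+\mathbf 1\{|1-u|\ge b\}\big)\,e^{-\tau^2u^2/2},\qquad u>0.$$

Write $\mathbb E_\tau$ for expectation under this density. The values $V=1+u$ and $V=1-u$ are equally likely before selection. So the mean of $g(V)$ given $U=u$ and $|V|\ge b$ is

$$m_b(u)=\begin{cases}m(u),&0<u\le1-b,\\ g(1+u),&|1-b|<u<1+b,\\ m(u),&u\ge1+b.\end{cases}$$

The first interval is empty if $b\ge1$. The function $m_b$ does not depend on $\tau$. With the strictly decreasing function $\ell(u)=e^{-(t'^2-t^2)u^2/2}$, we therefore have

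$$\rho(t)=\mathbb E_t[m_b(U)],\qquad\rho(t',bt')=\frac{\mathbb E_t[m_b(U)\,\ell(U)]}{\mathbb E_t[\ell(U)]}.\tag{6}$$

Suppose $hz\ge2$. By Lemma 1.1 and the monotonicity of $g$, the function $m_b$ is strictly decreasing on each of its intervals. It also jumps down between them, because $m(u)>g(1+u)$ for $0<u<1$ and $m(u)<g(1+u)$ for $u>1$. Chebyshev's inequality applied to (6) gives part 1.

Suppose $hz<2$ and $\rho(t)\ge\gamma$. On the second and third intervals $m_b<\gamma$, so the first interval must be nonempty. By Lemma 1.2, there is then a $u_0>0$ such that $m_b>\gamma$ on $(0,u_0)$ and $m_b<\gamma$ on $(u_0,\infty)$. Thus $(m_b(u)-\gamma)(\ell(u)-\ell(u_0))>0$ for $u\ne u_0$, and

$$\mathbb E_t\big[(m_b(U)-\gamma)\,\ell(U)\big]>\ell(u_0)\big(\rho(t)-\gamma\big)\ge0.$$

By (6), this gives part 2. ∎

To prove part (i) of the proposition, represent selection as a random cutoff. Let $\xi$ be an independent uniform variable on $(0,1)$. Without changing the joint distribution, take $S=\mathbf 1\{\xi\le w(|X|/\Sigma;\Theta,\Sigma)\}$, and set

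$$A=\inf\{y:\ w(y;\Theta,\Sigma)\ge\xi\}\in[c,\infty].$$

Given $(T,A)$, the ratio $X/\Sigma$ is $N(T,1)$. Since $w$ is monotone, $S=\mathbf 1\{|X|/\Sigma\ge A\}$ almost surely. Therefore

$$\mathcal R=\mathbb E[\rho(T,A)\mid S=1].$$

Lemma 2 gives $\rho(T,A)\le\rho(T)$ when $T>0$, and both sides equal $\Phi(-c)$ when $T=0$. Under flat selection, $A=c$. This proves (i).

For (ii), let $0<t<t'$. Lemmas 2 and 3.1 give

$$\rho(t')>\rho(t',ct'/t)>\rho(t).$$

The function $\rho$ is continuous on $[0,\infty)$ by dominated convergence, and it tends to $\gamma$ by (1).

For (iii), first let $t\le c$. Then $t/Y<1$ almost surely on $\{|Y|\ge c\}$, so $\rho(t)<\gamma$. By (1), $\rho(t)>\gamma$ for large $t$. Let $t^*>c$ be the smallest solution of $\rho(t)=\gamma$. For $t'>t^*$, Lemmas 2 and 3.2 give $\rho(t')>\rho(t',ct'/t^*)>\gamma$. ∎

**Proof of Proposition 3.**

*Step 1: The ceiling.* The density of $|Y|$ is proportional to $\phi(y)\cosh(ty)$. For $t'>t$, the ratio $\cosh(t'y)/\cosh(ty)$ is strictly increasing in $y>0$. So $q$ is strictly increasing. It is also continuous and tends to 1.

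By Proposition 2(ii), the function $f=\rho\circ q^{-1}$, extended by $f(1)=\gamma$, is continuous and increasing on $[q(0),1]$. The ceiling $B$ is its least concave majorant. Since $B$ is concave and $B\le\gamma=B(1)$, it is weakly increasing.

For any $a\ge c$,

$$\mathbb P\big(|Y|\ge d\ \big|\ |Y|\ge a\big)=\min\left\{1,\frac{\mathbb P(|Y|\ge d)}{\mathbb P(|Y|\ge a)}\right\}\ge q(t).$$

The random-cutoff representation then gives $Q\ge\mathbb E[q(T)\mid S=1]\ge q(0)$. By Proposition 2(i) and Jensen's inequality,

$$\mathcal R\le\mathbb E\big[B(q(T))\ \big|\ S=1\big]\le B\big(\mathbb E[q(T)\mid S=1]\big)\le B(Q).$$

*Step 2: Sharpness.* Fix $Q\in[q(0),1)$. Since $f$ is continuous on a compact interval, there are $q_1\le Q\le q_2$ and weights $\lambda_1,\lambda_2\ge0$ summing to one such that

$$Q=\lambda_1q_1+\lambda_2q_2,\qquad B(Q)=\lambda_1f(q_1)+\lambda_2f(q_2).$$

Suppose $q_2<1$. Take flat selection, and let $T$ equal $t_i=q^{-1}(q_i)$ with probability proportional to $\lambda_i/[\Phi(t_i-c)+\Phi(-t_i-c)]$. Among selected studies the weights are $\lambda_i$, so the share is $Q$ and $\mathcal R=B(Q)$.

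If $q_2=1$, replace it by values in $(Q,1)$ tending to 1, and adjust the weights to keep the share equal to $Q$. By continuity of $f$, the replication rates converge to $B(Q)$.

*Step 3: The linear bound.* The ratio $(\gamma-\rho(t))/(1-q(t))$ is continuous and positive on $[0,\infty)$. Let $\delta=\gamma-\max\{\frac34,m(\frac12)\}$, which is positive. By (4) and Lemma 1.1, $\bar m\le\gamma$ everywhere and $\bar m(u)\le\gamma-\delta$ for $u\ge\frac12$. Applying (3) with normal errors gives

$$\gamma-\rho(t)\ge2\delta\,\Phi(-t/2).$$

On the other hand, $1-q(t)\le\Phi(d-t)/\Phi(-c)$. Since $\Phi(-t/2)/\Phi(d-t)\to\infty$, the ratio tends to infinity with $t$. It therefore attains a positive minimum $\kappa$.

The line $Q\mapsto\gamma-\kappa(1-Q)$ is a concave majorant of $f$, so it is at least $B$. This proves (2). When selection is flat and $T$ equals a minimizer of the ratio, $\mathcal R=\gamma-\kappa(1-Q)$ with $Q<1$. Hence $\kappa$ cannot be increased. ∎
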